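# A Partial Decode-Forward Scheme with Shared Linear Codes for a Network with $N$ Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a single-letter capacity lower bound for the discrete memoryless network with one source, one destination and $N$ relays. Any group of relays may share a message part, and relays may decode and send linear combinations of codewords of a shared linear code. The bound contains the rates achieved by the scheme of Tang and Vu, by distributed decode-forward, and by noisy network coding with partial decode-forward. For every $N\ge3$ we construct a large-alphabet network on which the new bound equals the capacity of $\lceil N/2\rceil$ bits, while all those rates are below 2 bits. A factor of order $N$ is the largest possible when the receivers have independent noises. The bound is also within one bit of capacity for a class of diamond networks with a linear second hop over a prime field. For $N=2$, a separate block code shows that superposition with Marton coding does not always achieve the capacity of the multiple-access diamond channel. The worst-case ratio is exactly $4/3$.

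## I. Introduction

The study of relaying goes back to van der Meulen [1]. Cover and El Gamal [2] developed decode-forward, compress-forward and a combination of the two in which the relay decodes only a part of the message.

Several extensions to $N$ relays are known. In [3], Xie and Kumar let the relays decode the whole message one after another. In [4], Tang and Vu split the message into a part common to all relays and one private part per receiver. Noisy network coding [5] extends compress-forward. In distributed decode-forward [6], Lim, Kim and Kim let the source coordinate the relays by multicoding. Lee and Chung [7] combine the last two schemes. For two relays fed by noiseless links, Saeedi Bidokhti and Kramer [8] combine a common message with Marton coding. To our knowledge, it was not known whether their rate is always the capacity.

These schemes correlate relay inputs either through a message that the relays all decode or through multicoding. Both can be expensive. Suppose that three relays should send $X_1$, $X_2$ and $X_1+X_2$ over $\mathbb F_q$. Multicoding with independent uniform codebooks costs $\log q$ bits per channel use, however small the rate is. If the relays use one linear code, the cost is only the rate of that code.

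In this paper, we build such codes into partial decode-forward for an arbitrary discrete memoryless network. Theorem 1 gives a lower bound that contains the single-destination rates achieved in [3]–[8]. Theorem 2 shows that it is within one bit of capacity on a class of diamond networks. Theorem 3 shows that it can exceed all those rates by a factor above $N/4$, even if they are allowed a common part for every subset of relays. Theorem 4 shows that the rate of [8] is not the capacity. We also show that the closed form printed in [4, Theorem 1] can exceed capacity, so our comparisons are with the rate constraints derived in its proof.

Sharing a linear code is an idea of Körner and Marton [9]. It underlies compute-and-forward [10] and reverse compute-and-forward [11], and the code behind Theorem 2 is of the latter kind. Single-letter bounds with linear codes for single-hop channels appear in [12], [13]. Our proof uses public bin indices as in [14], an entropy formula akin to Matúš's convolution [15], and submodularity over blocks in the spirit of [16]. Without linear codes, our ingredients are those of the general framework [17]. We do not claim to contain that framework, or the schemes [18], [19] in which compressing relays help other relays to decode.

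## II. Preliminaries

### A. Discrete Memoryless Relay Networks

The network has finite alphabets and transition law $p(y_1^{N+1}|x_0^N)$. Node 0 is the source, nodes $1,\dots,N$ are relays, and $d=N+1$ is the destination. A code of length $n$ and rate $R$ has:

- a source encoder that maps a uniform message in $[1:2^{nR}]$ to $x_0^n$;
- relay encoders $x_{ki}(y_k^{i-1})$;
- a decoder that estimates the message from $y_d^n$.

The capacity $C$ is defined under average error probability [20]. Private randomness at the nodes does not change it.

### B. Definitions and Notation

- Logarithms are binary, $h_2$ is the binary entropy function, and $V_A=(V_i)_{i\in A}$.
- When a time-sharing variable $Q$ is present, all entropies and mutual informations are conditioned on it.
- For a random vector $S$ in $\mathbb F^s$, with $\mathbb F$ a finite field, and a subspace $L\subseteq\mathbb F^s$, let $S_L=(a\cdot S)_{a\in L}$.
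- A *redundancy function* is $r(L)=\sum_\ell r_\ell\dim(L\cap L_\ell)$, for finitely many subspaces $L_\ell$ and numbers $r_\ell\ge0$.

We define the *coded entropy* $H_r$ by
$$
\Phi(Z)=\min_L\{H(Z,S_L)-r(L)\},\qquad H_r(Z|Z')=\Phi(Z,Z')-\Phi(Z'),\tag{1}
$$
and write $H_r(Z)$ when $Z'$ is constant. For $r=0$ this is ordinary entropy. In general it is a limit of normalized conditional entropies, by (7) below, so it obeys the usual entropy inequalities.

## III. A Network Partial Decode-Forward Scheme with Shared Linear Codes

The source selects sequences of finitely many auxiliary variables $V=(V_i)_{i\in\mathcal I}$, all with finite alphabets. The scheme has the following parameters.

- Each $V_i$ has an integer delay $\delta_i\ge0$. *Packet* $t$ holds, for every $i$, the $V_i$-sequence of block $t+\delta_i$. For $A\subseteq\mathcal I$, let $A^j$ and $A^{>j}$ be the members of $A$ with delay $j$ and with delay above $j$.
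- Relay $k$ has a set $D_k\subseteq\mathcal I$ and an integer lag $\tau_k\ge1$. It decodes the part $D_k$ of packet $t$ at the end of block $t+\tau_k-1$. It therefore knows the variables in $E_k=\{i\in D_k:\delta_i\ge\tau_k\}$ before their block starts. It may also forward a quantized output $\hat Y_k$.
- For each nonempty $J\subseteq\mathcal I$, the part $J$ of a packet must have a prescribed bin index of rate $\rho_J\ge0$. That bin is a codebook shared by all relays with $J\subseteq D_k$. Put $\rho(A)=\sum_{J\subseteq A}\rho_J$.
- $S\in\mathbb F^s$ is a function of $(Q,V)$, and $r$ is a redundancy function. For all $a\in L_\ell$, the sequences $a\cdot S$ lie in cosets of one linear code of redundancy $r_\ell$.

The joint distribution is
$$
p(Q,V)\,p(X_0|Q,V)\prod_{k=1}^Np(X_k|Q,V_{E_k})\;p(Y_1^{N+1}|X_0^N)\prod_{k=1}^Np(\hat Y_k|Q,V_{D_k},X_k,Y_k).\tag{2}
$$
Let $O_{kj}=(X_k,Y_k)$ for $j<\tau_k$, and let $O_{kj}$ be constant otherwise. Put
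$$
e_k=H(X_k|V_{E_k})+H(\hat Y_k|V_{D_k},X_k,Y_k),\qquad h_0=H(X_1^N,\hat Y_1^N,Y_d|V).
$$

**Theorem 1.** *Suppose that for every relay $k$ and every $B\subseteq D_k$,*
$$
\rho(D_k)-\rho(B)\ \ge\ \sum_{j\ge0}H_r\big(V_{D_k^j}\,\big|\,V_{B^j},V_{D_k^{>j}},O_{kj}\big).\tag{3}
$$
*Then*
$$
C\ \ge\ \min_{T,A}\Big\{H_r(V_A,X_T,\hat Y_T,Y_d)-\rho(A)+\sum_{k\in[1:N]\setminus T}e_k\Big\}-h_0,\tag{4}
$$
*where $T\subseteq[1:N]$ and $\bigcup_{k\in T}D_k\subseteq A\subseteq\mathcal I$.*

We write $R^*$ for the supremum of (4) over all admissible parameters, and $R^\circ$ for the supremum with $r=0$.

*Proof.* We first take $r=0$. The linear codes are added in Section III-D.

### A. Codebook generation

Fix $\epsilon>0$, let $\tau$ bound all delays and lags, and use $b>2\tau$ blocks of length $n$. Bold letters denote sequences. In the *reference experiment*, all $nb$ letters are i.i.d. according to (2). Define
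$$
\Omega_J(t)=\big(\mathbf V_i(t+\delta_i)\big)_{i\in J},\qquad
\Omega'_k(t)=\big(\Omega_{D_k}(t),\hat{\mathbf Y}_k(t),\mathbf X_k(t+\tau_k)\big).
$$
For each $t\in[1:b-\tau]$, use independent uniform random binnings to assign:

- an index $\beta_{Jt}$ of rate $\rho_J+\epsilon$ to $\Omega_J(t)$, for every nonempty $J$;
- an index $\beta'_{kt}$ of rate $(e_k-\epsilon)^+$ to $\Omega'_k(t)$, for every relay $k$.

Numbers of bins are rounded up. Let $\Theta$ consist of the binning maps, $\mathbf Q$, the indices $\beta$, and $\mathbf V$ in the first and last $\tau$ blocks. Draw $\Theta$ from its reference law. Draw the indices $\beta'$ uniformly and independently. Reveal both to all nodes.

### B. Encoding

The source draws $\mathbf V$ from its reference law given $\Theta$, and generates $\mathbf X_0$ from $p(X_0|Q,V)$.

After decoding $\Omega_{D_k}(t)$, relay $k$ knows $\mathbf V_{D_k}(t)$ and $\mathbf V_{E_k}(t+\tau_k)$. It draws $(\hat{\mathbf Y}_k(t),\mathbf X_k(t+\tau_k))$ from the kernels in (2), conditioned on $\Omega'_k(t)$ having the revealed index $\beta'_{kt}$. If that is impossible, it chooses arbitrarily. In the blocks not covered by this rule, $\mathbf V$ is public and the relay draws $\mathbf X_k$ directly from (2).

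### C. Decoding

*1) Sliding window decoding at relay $k$.* At the end of block $t+\tau_k-1$, the relay looks for the unique $\Omega_{D_k}(t)$ that has the indices $\beta_{Jt}$, $J\subseteq D_k$, and is typical with what the relay knows. Appendix A shows that, under (3), the law of $(\Theta,\mathbf V,\beta',\mathbf Y_d)$ is within $o(1)$ of the reference law in total variation.

*2) Decoding at the destination.* For each value of $(\Theta,\beta')$, the $b$ blocks form a channel from $\mathbf V$ to $\mathbf Y_d$. We fix the best value and use an ordinary channel code over repetitions of this channel. Since $\beta'$ is independent of $(\Theta,\mathbf V)$,
$$
nbC\ge I(\mathbf V;\mathbf Y_d|\Theta,\beta')=I(\mathbf V;\mathbf Y_d,\beta'|\Theta).
$$
The pair $(\mathbf Y_d,\beta')$ takes $2^{O(n)}$ values. By continuity of conditional entropy, passing to the reference law changes the right side by $o(n)$. Under that law, $\beta'$ is determined by $(\mathbf V,\mathbf X_1^N,\hat{\mathbf Y}_1^N)$ and the maps, so $H(\mathbf Y_d,\beta'|\mathbf V,\Theta)\le nbh_0$. Hence, with entropies conditioned on the maps,
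$$
nbC\ge H(\mathbf Y_d,\beta,\beta')-H(\beta)-2\tau n\log|\mathcal V|-nbh_0-o(n).\tag{5}
$$

### D. Combination Process

*1) Combining the blocks.* Extend $\Omega_J(t)$ and $\Omega'_k(t)$ to all $t$ by reading block indices modulo $b$. For a set $\mathcal A$ of pairs $(J,t)$ and a set $\mathcal T$ of pairs $(k,t)$, let
$$
\Psi(\mathcal A,\mathcal T)=\frac1nH(\mathbf Y_d,\Omega_{\mathcal A},\Omega'_{\mathcal T})-\sum_{(J,t)\in\mathcal A}\rho_J-\sum_{(k,t)\in\mathcal T}e_k .
$$
Lemma 1 in Appendix B gives
$$
\frac1nH(\mathbf Y_d,\beta,\beta')\ge\min\Psi+(b-\tau)\Big(\rho(\mathcal I)+\sum_ke_k\Big)-bN\epsilon-o(1).
$$
We substitute this in (5), bound $H(\beta)$ by the logarithm of its range, and let $n\to\infty$:
$$
C\ge\frac1b\min\Psi+\sum_ke_k-h_0-O(\epsilon+1/b).\tag{6}
$$

The function $\Psi$ is submodular, so the union of all its minimizers is a minimizer. Since $\Psi$ is invariant under cyclic shifts, so is this union. It therefore consists of all shifts of some family $\mathcal J$ of sets and some set $T$ of relays. Let $A$ be the union of the sets in $\mathcal J$ and the sets $D_k$, $k\in T$. Then
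$$
\frac1b\min\Psi=H(V_A,X_T,\hat Y_T,Y_d)-\sum_{J\in\mathcal J}\rho_J-\sum_{k\in T}e_k .
$$
We have $\sum_{J\in\mathcal J}\rho_J\le\rho(A)$. Letting $b\to\infty$ and $\epsilon\to0$ in (6) proves (4) for $r=0$.

*2) Adding the linear codes.* Take $m$ i.i.d. copies of (2), and arrange the copies of $S$ as the rows of $\mathbf S\in\mathbb F^{m\times s}$. Let $P_\ell$ be independent uniform matrices with $m$ columns and $\lceil mr_\ell/\log|\mathbb F|\rceil$ rows. Let $\sigma$ list the syndromes $P_\ell\mathbf Sa$ for all $\ell$ and all $a\in L_\ell$.

For two values $\mathbf s,\mathbf s'$, put $L=\{a:\mathbf sa=\mathbf s'a\}$. Their syndromes agree exactly when each $P_\ell$ annihilates $(\mathbf s-\mathbf s')L_\ell$, a space of dimension $\dim L_\ell-\dim(L\cap L_\ell)$. This has probability at most $2^{-m(r(\mathbb F^s)-r(L))}$. For any tuple $Z$ of variables in (2), Lemma 1 now gives
$$
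H(Z^m,\sigma|P)\ge m\big(\Phi(Z)+r(\mathbb F^s)\big)-o(m).
$$
The matching upper bound also holds. Indeed, for any $L$, given $P$ and $S_L^m$, the list $\sigma$ takes at most $2^{m(r(\mathbb F^s)-r(L))+o(m)}$ values. Subtracting the same formula for constant $Z$ yields
$$
\frac1mH(Z^m|P,\sigma)\longrightarrow H_r(Z).\tag{7}
$$

Apply the case $r=0$ to $m$ uses of the network, with time-sharing variable $(Q^m,P,\sigma)$. Because $\sigma$ is a function of $(Q^m,V^m,P)$, the factorization (2) holds, and $e_k$ and $h_0$ are multiplied by $m$. Use the bin rates $m\rho_J$, increased by a suitable $o(m)$ for each nonempty $J=D_k$. By (7), the conditions (3) hold. Dividing the resulting rate by $m$ and using (7) again proves (4). ∎

### E. Special Networks

Unlisted bin rates are zero. Unless stated otherwise, $r=0$ and $\hat Y_k$ is constant.

*1) The scheme of Tang and Vu.* The auxiliary variables are $W_j$ with delay $j$, $U_k$ and $X_0$ with delay 0, and $X_k$ with delay $k$, distributed as in [4]. Write $W=W_0^N$. The pairs $(U_k,X_k)$ are then independent given $W$, and $H(X_k|W)=H(X_k|W_k^N)$. Given their common rate $R_0$ and private rates $R_k$, take
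$$
D_k=\{W,U_k,X_k\},\quad\tau_k=k,\quad\rho_{W}=H(W)-R_0,\quad\rho_{D_k}=H(U_k,X_k|W)-R_k.
$$
Appending independent randomness to $W_0$ ensures $\rho_W\ge0$. Only $B=W$ and $B=\emptyset$ matter in (3). They give the relay constraints of [4]:
$$
R_k\le I(U_k;Y_k|W,X_k),\qquad R_0+R_k\le I(U_k,W_0^{k-1};Y_k|X_k,W_k^N).
$$
The bound (4) is the minimum of $I(X_0^N;Y_d)$ and the numbers
$$
R_0+\sum_{k\in T}R_k+I(X_0^N;Y_d|W,U_T,X_T),\qquad T\subseteq[1:N].
$$
These are the destination constraints of [4] on the total rate. The rate of [3] is a special case. Appendix C discusses the closed form in [4].

*2) Noisy network coding with partial decode-forward.* Take $X_0$ and $U_k$ with delay 0, and $\tilde X_k$ with delay 1. Allow any $\hat Y_k$. Let $D_k=\{U_k,\tilde X_k\}$, $\tau_k=1$ and $\rho_{D_k}=H(\tilde X_k)+H(U_k|\tilde X_k,X_k,Y_k)$. Then (3) holds, and (4) becomes
$$
\min_{T\subseteq T'}\Big\{H(U_{T'},\tilde X_{T'},X_T,\hat Y_T,Y_d)-\sum_{k\in T'}\rho_{D_k}+\sum_{k\notin T}e_k\Big\}-h_0 .
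$$
This is [7, Theorem 1] for a destination that only listens, with its mutual informations expanded into entropies. The side constraints imposed there are not needed. Constant $U_k,\tilde X_k$ give [5]. Taking $\tilde X_k=X_k$ and constant $\hat Y_k$ gives [6].

*3) Superposition with Marton coding.* Suppose two relays are fed by noiseless links of $C_1$ and $C_2$ bits, and $Y_d$ depends only on $(X_1,X_2)$. Take $(U,X_1,X_2)$ with delay 1 and independent uniform $Y_1,Y_2$ with delay 0. Let $D_k=\{U,X_k,Y_k\}$, $\tau_k=1$, $\rho_U=H(U)-R_0$ and $\rho_{D_k}=H(X_k|U)+R_0$, padding $U$ as above. Then (4) is the minimum of
$$
\begin{gathered}
I(X_1,X_2;Y_d),\quad R_0+I(X_1,X_2;Y_d|U),\quad C_1+C_2-R_0-I(X_1;X_2|U),\\
C_1+I(X_2;Y_d|X_1,U),\quad C_2+I(X_1;Y_d|X_2,U).
\end{gathered}
$$
Optimizing $R_0\ge0$ gives the lower bound of [8].

Thus $R^\circ$ is at least each of the rates achieved in [3]–[8].

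## IV. Diamond Relay Networks

In a *diamond network*, $X_0=(Y_1,\dots,Y_N)$, so relay $k$ is fed by a noiseless link of $C_k=\log|\mathcal Y_k|$ bits. The destination observes $X=(X_1,\dots,X_N)$ through a channel $p(y_d|x)$.

### A. A Linear Second Hop

Let $q$ be prime, $X_k\in\mathbb F_q^{s_k}$ and $0<\alpha\le1$. Let $\Lambda$ be a subspace of $\prod_k\mathbb F_q^{s_k}$. Put $\tilde Y=X$ if $X\in\Lambda$, and let $\tilde Y$ be uniform on $\Lambda$ otherwise. Independently, the destination receives $\tilde Y$ with probability $\alpha$ and an erasure otherwise.

For a subspace $\Gamma\subseteq\Lambda$, let $\Gamma_k$ be its projection on the input of relay $k$. Define the following linear program over distributions of $\Gamma$:
$$
R_\Lambda=\max\big\{\alpha\log q\cdot\mathsf E\dim\Gamma\ :\ \alpha\log q\cdot\mathsf E\dim\Gamma_k\le C_k\text{ for all }k\big\}.
$$

**Theorem 2.** *For this network, $R_\Lambda\le R^*\le C\le R_\Lambda+\alpha$. If $C_k\ge\alpha\log q\cdot\dim\Lambda_k$ for all $k$, then $C=R^*=\alpha\log q\cdot\dim\Lambda$.*

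*Proof.* *Achievability.* Let $Q=\Gamma$ have an optimal distribution, and let $X$ be uniform on $\Gamma$. Let $S$ have one block for each $\Gamma$. That block holds the coordinates of $X$ in a basis of $\Gamma$ when $Q=\Gamma$, and zeros otherwise. Use the blocks as the subspaces $L_\ell$, with redundancies $\Pr(\Gamma)(1-\alpha)\log q$.

Replacing $L$ in (1) by the direct sum of its projections on the blocks preserves the entropy given $Q$ and does not decrease $r(L)$. So the minimum splits over the values of $Q$. If $L$ has dimension $a$ in block $\Gamma$, then given $Q=\Gamma$,
$$
H(S_L)=a\log q,\qquad H(Y_d,S_L)=h_2(\alpha)+\big(\alpha\dim\Gamma+(1-\alpha)a\big)\log q .
$$
Hence $\Phi$ vanishes on constants, and $H_r(Y_d)=h_2(\alpha)+R_\Lambda$. Choosing $S_L$ equivalent to $X_k$ shows that $H_r(X_k)\le\alpha\log q\cdot\mathsf E\dim\Gamma_k\le C_k$.

Take independent uniform $Y_k$ with delay 0, and $X_k$ with delay 1. Let $D_k=\{Y_k,X_k\}$, $\tau_k=1$, $\rho_{D_k}=C_k$, and let $\hat Y_k$ be constant. Then (3) holds, $e_k=0$ and $h_0=h_2(\alpha)$. By independence of the $Y_k$, the coded entropy in (4) is at least $H_r(Y_d)+\rho(A)$. Thus $R^*\ge R_\Lambda$.

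*Converse.* By duality, there are $\mu_k\ge0$ such that
$$
R_\Lambda=\sum_k\mu_kC_k+\alpha\lambda,\qquad\lambda=\log q\cdot\max_\Gamma\Big(\dim\Gamma-\sum_k\mu_k\dim\Gamma_k\Big)\ge0 .
$$
For a random $X\in\Lambda$ put $f(X)=H(X)-\sum_k\mu_kH(X_k)$. We claim that $\max f=\lambda$. This is the Brascamp–Lieb inequality for finite groups [21]. We include a proof by doubling, in the manner of [22].

Let $X$ be a maximizer, translated so that $\Pr\{X=0\}>0$, and let $X'$ be an independent copy. Expand the entropies of $(X+X',X)$ by the chain rule, and use $H(X_k|X_k+X_k')\ge H(X_k|X+X')$. This gives $2f(X)\le f(X+X')+\max f$, so $X+X'$ is also a maximizer. Repeated doubling converges to the uniform law on the span of the support of $X$. The claim follows by continuity.

By the same chain rule, any random sequence $X^u\in\Lambda^u$ satisfies
$$
H(X^u)\le\sum_k\mu_kH(X_k^u)+u\lambda .
$$
For a code with message $M$, let $\mathcal E$ be the set of unerased times, and let $\mathcal E'\subseteq\mathcal E$ be those at which $X\in\Lambda$. The set $\mathcal E$ is independent of $M$. Given $(\mathcal E,\mathcal E',X_{\mathcal E'})$, the output is independent of $M$. Also $H(X_k^n)\le nC_k$. Therefore
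$$
I(M;Y_d^n)\le H(\mathcal E'|\mathcal E)+H(X_{\mathcal E'}|\mathcal E,\mathcal E')\le n\alpha+n\sum_k\mu_kC_k+n\alpha\lambda .
$$
Fano's inequality gives $C\le R_\Lambda+\alpha$. The last statement follows by taking $\Gamma=\Lambda$, since $I(X;Y_d)\le\alpha\log|\Lambda|$ always. ∎

### B. Comparison with Earlier Bounds

We first record three facts about admissible parameters with $r=0$ on any diamond network. Let $R$ be the value of (4), and put $g(A)=H(V_A)-\rho(A)$. Since $\rho$ is supermodular,
$$
g(A)+g(B)-g(A\cup B)-g(A\cap B)\ge I(V_A;V_B|V_{A\cap B}).\tag{8}
$$
By (2), $h_0\ge\sum_ke_k+H(Y_d|X)$. Taking $T=\emptyset$ in (4) gives
$$
R\le g(A)+I(X;Y_d|V_A)\qquad\text{for all }A.\tag{9}
$$
Conditioning every term of (3) on all of $V_B$ bounds its right side below by
$$
H(V_{D_k}|V_B)-I(V_{D_k};X_k,Y_k|V_B,V_{E_k}).
$$
In a diamond network, $X_k$ is independent of $(V,Y_k)$ given $V_{E_k}$. Hence, for $B\subseteq D_k$,
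$$
g(D_k)-g(B)\le C_k-H(Y_k|V_{D_k}).\tag{10}
$$

**Theorem 3.**

*(a) Let $1\le K\le N-1$, and let $q\ge N$ be prime. In Section IV-A, let $\Lambda\subseteq\mathbb F_q^N$ be a Reed–Solomon code of dimension $K$, let $\alpha=1/\log q$, and let every $C_k=1$. Then*
$$
C=R^*=K,\qquad R^\circ\le\frac N{N-K+1}+\frac{N4^{N+1}}{\log q}.
$$
*In particular, $R^\circ<2$ for $K=\lceil N/2\rceil$ and $q$ large enough.*

*(b) In every relay network whose outputs are conditionally independent given the inputs, $C\le(N+1)R^\circ$.*

*Proof.* (a) Theorem 2 gives $C=R^*=K$. To bound $R^\circ$, we show that the variables decoded by many relays have small rate, and that the others tell the destination little.

Let $A^*$ minimize $g$. Put $g^*=g-g(A^*)$ and $\bar D_k=D_k\cup A^*$. Then $g^*\ge0$, and $g^*\ge g$ because $g(\emptyset)=0$. By (8) and (10),
$$
g^*(\bar D_k)\le g(D_k)-g(D_k\cap A^*)\le1 .
$$
For nonempty $T\subseteq[1:N]$ put $\bar D_T=\bigcap_{k\in T}\bar D_k$. By (8), $g^*$ is subadditive under both unions and intersections. So every union of sets $\bar D_T$ has $g^*\le N2^N$.

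Let $A_j$ be the set of indices lying in at least $j$ of the sets $\bar D_k$. Repeatedly replacing two incomparable sets by their union and intersection turns $\bar D_1,\dots,\bar D_N$ into $A_1,\dots,A_N$. Hence $\sum_jg^*(A_j)\le N$ by (8). Fix $j\le N-K+1$ with $g^*(A_j)\le N/(N-K+1)$.

Now enlarge $A_j$ to $A_1$ by adding the sets $\bar D_T$ with $1\le|T|<j$, in order of decreasing $|T|$. Let $A$ be the current set just before $\bar D_T$ is added, and put $A'=A\cup\bigcup_{k\notin T}\bar D_k$. Each $\bar D_{T\cup\{k\}}$ with $k\notin T$ is already in $A$, so $(A\cup\bar D_T)\cap A'=A$. Data processing and (8) give
$$
I(V_{\bar D_T};X_{T^c}|V_A)\le I(V_{A\cup\bar D_T};V_{A'}|V_A)\le N2^{N+1}.
$$
Since $|T^c|\ge K$, at most one codeword of $\Lambda$ agrees with $X_{T^c}$. Given $X_{T^c}$, the law of $\tilde Y$ thus depends only on whether $X\in\Lambda$, which is one bit. Therefore
$$
I(V_{\bar D_T};Y_d|V_A)=\alpha I(V_{\bar D_T};\tilde Y|V_A)\le\alpha(N2^{N+1}+1).
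$$
Given $V_{A_1}$ the inputs are independent, so the same one-bit argument gives
$$
I(X;Y_d|V_{A_1})\le\sum_kI(X_k;Y_d|X_{\{k\}^c},V_{A_1})\le N\alpha .
$$
There are fewer than $2^N$ steps. Adding these bounds gives $I(X;Y_d|V_{A_j})\le\alpha N4^{N+1}$. Now apply (9) to $A_j$.

(b) Take an input distribution attaining the cutset bound [20]. For every set $\Sigma$ of nodes containing 0 but not $d$, conditional independence gives
$$
C\le I(X_\Sigma;Y_{\Sigma^c}|X_{\Sigma^c})\le\sum_{k\notin\Sigma}I(X_\Sigma;Y_k|X_{\Sigma^c}).
$$
Start from $\Sigma=\{0\}$, and keep adding the node with the largest term until that node is $d$. Use decode-forward [3] in this order, with the inputs of the unused relays as $Q$. Its rate is the smallest selected term, which is at least $C/(N+1)$. ∎

On the network in (a), a scheme in which some relay decodes the whole message achieves at most one bit. The decode-forward options of [18], [19] therefore do not close the gap.

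### C. Two-Relay Networks

Theorem 3 gives a strict improvement for every $N\ge3$. For $N=2$ we use a different code, in which the relays hold a correlated pair fixed over many channel uses. We do not claim that the single-letter bound $R^*$ attains its rate.

**Theorem 4.** *Every diamond network with $N=2$ has $C\le\frac43R^\circ$. For every integer $w\ge3$, there is a deterministic one with*
$$
C\ge2w-3,\qquad R^\circ\le\tfrac32w+O(\log w).
$$
*Both statements also hold with $R^\circ$ replaced by the rate achieved in [4] or in [8].*

*Proof.* For the first statement, take a distribution attaining the cutset bound. Put $a_1=(C-C_2)^+$ and $a_2=(C-C_1)^+$. Then
$$
a_1\le I(X_1;Y_d|X_2),\quad a_2\le I(X_2;Y_d|X_1),\quad a_1+a_2\le C\le I(X;Y_d).
$$
Let $\theta=a_1/(a_1+a_2)$, with $0/0=0$. Let $W_2=(2,X_2)$ with probability $\theta$ and $W_2=(1,X_1)$ otherwise. Take $W_0,W_1$ constant and independent uniform $U_k=Y_k$. The rates
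$$
R_1=\theta a_1,\qquad R_2=(1-\theta)a_2,\qquad R_0=C-a_2-\theta a_1
$$
satisfy the constraints of [4] listed in Section III-E. Their sum is $C-\theta a_2\ge3C/4$.

*Construction.* Form a set $\mathcal G$ of pairs of $w\times w$ binary matrices by keeping each pair independently with probability $2^{-2w}$. We want $|\mathcal G|\ge2^{2w^2-2w-1}$ and, for all nonempty sets $\mathcal A,\mathcal B$ of matrices,
$$
|\mathcal G\cap(\mathcal A\times\mathcal B)|\le\max\big\{2^{-w}|\mathcal A||\mathcal B|,\ 4w(|\mathcal A|+|\mathcal B|)\big\}.\tag{11}
$$
For sets of sizes $u,v$, the Chernoff bound shows that (11) fails with probability at most $(e2^{-w})^{4w(u+v)}\le2^{-2w^2(u+v)}$. There are at most $2^{w^2(u+v)}$ such pairs of sets. The union bound, together with Chebyshev's inequality for $|\mathcal G|$, shows that a suitable $\mathcal G$ exists.

Let $C_1=C_2=w$. The input $X_k=(G_k,i_k)$ is a matrix and a row number. If $(G_1,G_2)\in\mathcal G$, the output is row $i_1$ of $G_1$ together with row $i_2$ of $G_2$. Otherwise it is a fixed symbol.

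In $w$ channel uses the source delivers a pair from $\mathcal G$. In the next $w$ uses, the relays hold this pair and step through its rows while the next pair arrives. Thus $C\ge w^{-1}\log|\mathcal G|\ge2w-3$.

*Bound on $R^\circ$.* Taking $T=\{1,2\}$ and $A=D_1\cup D_2$ in (4) gives
$$
R\le g(A)+I(V;X,\hat Y_1^2,Y_d|V_A)\le g(A)+H(Y_1,Y_2|V_A).
$$
Add (9) for the set $D_1\cap D_2$, and apply (8) and then (10) with $B=\emptyset$. Data processing from $V_{D_k}$ to $X_k$ gives
$$
2R^\circ\le2w+\max_{p(x)}\{H(Y_d)-I(X_1;X_2)\}.\tag{12}
$$

Fix $p(x)$ and let $\ell_k=\min\{\lfloor-\log p(G_k)\rfloor,w^2\}$. Then $\mathsf E\ell_k\le H(G_k)$, and given $\ell_k$ the matrix $G_k$ takes at most $2^{\ell_k+1}$ values. Let $\Xi$ consist of $\ell_1,\ell_2,i_1,i_2$ and the indicator of $(G_1,G_2)\in\mathcal G$, so that $H(\Xi)=O(\log w)$. For every value $\xi$,
$$
H(Y_d|\xi)+H(G_1,G_2|\xi)\le w+\ell_1+\ell_2+O(\log w).\tag{13}
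$$
Indeed, the two entropies have the following bounds.

- If the pair is outside $\mathcal G$, they are at most $0$ and $\ell_1+\ell_2+2$.
- If it is in $\mathcal G$ and the first term of (11) is larger, they are at most $2w$ and $\ell_1+\ell_2+2-w$.
- Otherwise they are at most $w+\min_k\ell_k+1$ and $\max_k\ell_k+\log(16w)$.

Averaging (13) gives $H(Y_d)-I(G_1;G_2)\le w+O(\log w)$. Since $I(X_1;X_2)\ge I(G_1;G_2)$, inequality (12) completes the proof. ∎

## V. Conclusion

We have extended partial decode-forward to allow message parts shared by any group of relays and linear codes shared by any group of codewords. The resulting bound contains the rates achieved in [3]–[8]. It can exceed them by a factor linear in $N$, which is the largest possible order under independent noises. It is within one bit of capacity for the diamond networks of Section IV-A.

For two-relay diamond networks, the rates achieved in [4] and [8] are at least three quarters of capacity, and this fraction is sharp. The separating examples have large alphabets. The capacity of the general two-relay diamond network is not determined here.

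## Appendix A: Error Analysis at Relay $k$

Work first in the reference experiment, and suppose that relay $k$ has decoded the earlier packets. If $i\in D_k$ and $\delta_i>j\ge0$, then $\mathbf V_i(t+j)$ belongs to an earlier packet or to a public block. At the end of block $t+\tau_k-1$, the relay therefore knows the sequences of $V_{D_k^{>j}}$ and $O_{kj}$ in block $t+j$, for every $j$.

The true packet is typical with this side information with probability tending to one. Consider wrong candidates that agree with it exactly on $B\subsetneq D_k$. The blocks are independent, so the conditional entropy per letter of the remaining components is the right side of (3). For a small typicality parameter, at most $2^{n(\rho(D_k)-\rho(B)+\epsilon/2)}$ such candidates are typical. Each has all the correct bin indices with probability at most $2^{-n(\rho(D_k)-\rho(B)+\epsilon)}$. The error probability thus tends to zero.

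Next, generate the reference experiment in time order. Draw $(\mathbf Q,\mathbf V)$ first, and draw $(\hat{\mathbf Y}_k(t),\mathbf X_k(t+\tau_k))$ at the end of block $t+\tau_k-1$. Given all earlier sequences, $\Omega'_k(t)$ has entropy $ne_k$.

We use [14, Theorem 1]: for i.i.d. pairs $(Z,\Omega)$, a random bin index of $\Omega^n$ with rate below $H(\Omega|Z)$ is asymptotically uniform and independent of $Z^n$, in expected total variation. An index of rate zero has this property trivially. Hence drawing $\beta'_{kt}$ uniformly, and then drawing the pair given that index, changes the law by $o(1)$.

There are at most $Nb$ such steps, and uniform independent indices can be drawn in advance. The result is the actual scheme with every decoded packet replaced by the true one. The two agree until the first decoding error, which has probability $o(1)$.

## Appendix B: Entropy Analysis at Destination $N+1$

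The following is a form of the leftover hash lemma.

**Lemma 1.** *Let $(\mathbf Z,\Omega)$ be $n$ i.i.d. copies of a finite-valued pair. Let $\{\Omega_a\}$ be a fixed finite family of letter-by-letter functions of $\Omega$, and let $\gamma_a\ge0$. Let $F$ be an independent random map. Suppose that for all $\omega,\omega'$ there is an $a$ with $\omega_a=\omega'_a$ and $\Pr\{F(\omega)=F(\omega')\}\le2^{-n\gamma_a}$. Then*
$$
H(\mathbf Z,F(\Omega)|F)\ge\min_a\{H(\mathbf Z,\Omega_a)+n\gamma_a\}-o(n).
$$

*Proof.* For fixed $(\mathbf z,\omega)$, let $\pi=\Pr\{F(\Omega)=F(\omega)\mid\mathbf z,F\}$. The hypothesis gives
$$
\mathsf E_F\,\pi\le\sum_ap(\omega_a|\mathbf z)\,2^{-n\gamma_a}.
$$
By the law of large numbers, on a set of pairs $(\mathbf z,\omega)$ of probability $1-o(1)$ we have $p(\omega_a|\mathbf z)\le2^{-H(\Omega_a|\mathbf Z)+o(n)}$ for all $a$. On that set, Jensen's inequality gives
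$$
\mathsf E_F[-\log\pi]\ge\min_a\{H(\Omega_a|\mathbf Z)+n\gamma_a\}-o(n).
$$
Elsewhere $-\log\pi\ge0$. The average of $-\log\pi$ is $H(F(\Omega)|\mathbf Z,F)$. Adding $H(\mathbf Z)$ proves the lemma. ∎

For the destination, take $\mathbf Z=(\mathbf Q,\mathbf Y_d)$ and let $F$ produce all the indices $(\beta,\beta')$. Let $a$ be the set of binnings whose arguments agree in $\omega$ and $\omega'$, let $\Omega_a$ list those arguments, and let $\gamma_a$ be the total rate of the other binnings. Subtract $H(\mathbf Q)$. Enlarging the range of the minimum to cyclic index sets gives the bound used in Section III-D.

## Appendix C: The Closed Form in [4]

The elimination of the split rates in [4] discards a constraint on $2R$ as redundant. The following example shows that the resulting formula can exceed capacity.

Take a diamond network with $C_1=C_2=1$ and $X_k=(A_k,B_k)\in\{0,1\}^2$. Let $Y_d=(A_1,B_1\oplus B_2)$ if $A_1=A_2$, and let $Y_d$ be uniform otherwise. Choose $A_1=A_2=W_2$ and $U_k=Y_k$, with $W_2,B_1,B_2,Y_1,Y_2$ independent uniform bits and $W_0,W_1$ constant. The formula of [4, Theorem 1] then equals 2.

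For a reliable code of rate $R$, let $\delta$ be the average probability that $A_1\ne A_2$. Omitting vanishing terms, Fano's inequality gives $R\le2(1-\delta)$ and
$$
I(A_1^n;A_2^n)\le I(Y_1^n;Y_2^n)\le n(2-R).
$$
It also gives
$$
nR\le H(A_1^n,A_2^n)+n\le I(A_1^n;A_2^n)+2nh_2(\delta)+n .
$$
Hence $2R\le3+2h_2(\delta)$. If $R$ could approach 2, then $\delta$ would approach 0, which contradicts this inequality. Thus $C<2$.
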